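# Weak pseudorandom functions and uniform learnability in bounded depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A keyed function is a weak pseudorandom function (weak PRF) if it looks random on random inputs, and a PRF if it looks random on inputs chosen by the adversary. Weak PRFs prevent learning from random examples, and PRFs prevent learning with membership queries. Naor and Reingold turned any weak PRF into a PRF using a tree of calls, whose depth can grow arbitrarily slowly. However, it has remained open whether constant depth suffices. In this paper we show that no relativizing construction achieves constant depth, and that the tree is optimal at every constant depth. We construct an oracle relative to which one gate computes a weak PRF with exponential security against non-uniform circuits. Relative to the same oracle, circuits of size $s$ with a constant number $r$ of layers of oracle gates are agnostically learnable with membership queries, by a uniform algorithm, in time $(s/\varepsilon)^{O(2^r)}$. Moreover, $r$ rounds of calls stretch $n$ bits to at most $O(n^{2^r})$ pseudorandom bits, and a $d$-dimensional synthesizer takes exactly $\lceil\log_2 d\rceil$ rounds.

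## 1 Introduction

Our goal is to determine which kind of pseudorandomness makes a shallow circuit class unlearnable. Oliveira and Santhanam [2], building on Carmosino et al. [3], proved a dichotomy in the exponential security regime: a typical class either contains PRFs or has non-uniform learners with membership queries. Binnendyk [1] asked when the learner can be made uniform, and studied this under the assumption that distinguishers can be found constructively.

In this dichotomy the distinguisher chooses its queries. Many hardness assumptions concern random examples, and directly give only weak PRFs. For strong classes the difference disappears. A weak PRF yields a PRF computable by polynomial-size circuits [4]. Naor and Reingold [5] gave a parallel construction, in which $r$ rounds of calls produce a synthesizer of dimension $2^r$. Recently Ding, Jain and Komargodski [6] showed that weak PRFs in $NC^1$ yield PRFs in $NC^1$.

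These constructions all use an unbounded number of sequential calls, so they do not preserve constant-depth classes such as $TC^0$. Is there a construction with a constant number of rounds? We show that no relativizing construction exists. There is an oracle $O$ with the following properties.

- One $O$-gate computes a weak PRF that is exponentially secure against non-uniform $O$-circuits (Theorem 7).
- Polynomial-size circuits with a constant number of layers of $O$-gates are learnable in polynomial time, by a uniform algorithm with membership queries, under the uniform distribution. This holds even agnostically (Theorem 10).
- No $r$-round algorithm computes a synthesizer of dimension $2^r+1$, or a pseudorandom generator with $n$-bit seed and $\omega(n^{2^r})$ output bits. No constant-round algorithm computes a PRF (Theorem 11).

Thus, relative to $O$, the class $TC^0$ is on the learnable side of the dichotomy, although it is exponentially hard to learn from random examples. The lower bounds allow polynomially many calls per round, calls of different lengths, and any polynomial-time processing between rounds. They apply to all fully black-box reductions, including those with advice. They do not exclude non-relativizing constructions, such as those that use the algebra of a particular assumption.

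Earlier lower bounds on black-box constructions mostly start from a pseudorandom generator, which is a weaker primitive. They restrict the construction, as in Miles and Viola [7], Bronson, Juma and Papakonstantinou [8], and Beimel, Malkin and Mazor [9]. Or they restrict the reduction, as in Alon, Dinur and Venkitasubramaniam [10]. For weak PRFs, Pietrzak and Sjödin [11] classified a particular family of range extension constructions. We know of no earlier bound for general constructions of PRFs from weak PRFs, even with one round. In contrast, a PRF secure against non-adaptively *chosen* queries can be made fully secure with one call [12]. There are also candidate weak PRFs in $AC^0[2]$ whose conjectured security exceeds the quasi-polynomial limit for PRFs in that class [13]. That gap is conditional, and does not concern security against polynomial time.

Our main tool is a universal next-bit predictor for short programs that make few rounds of calls to a table $W(k,x)$. We design it to change very little when a random row of $W$ is overwritten on random columns, even if the caller knows the columns and the new values. A computation described by $h$ bits can reach only $O(h/\ell)$ rows, and $O(h/\ell)$ columns, from a sparse random set of $\ell$-bit strings. It is therefore enough to tolerate about $(h/\ell)^2$ wrong answers in a round. Describing these wrong answers squares $h$, which is the source of the exponent $2^r$.

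We use several established ideas: exponential weights [15], the Nisan–Wigderson reconstruction [17] as a learner [3, 20], moment bounds through repeated games [18], and pointer chains that force sequential queries (see [19]).

### 1.1 Organization of the paper

Section 2 fixes the definitions.
Section 3 recalls the construction of Naor and Reingold, which is the upper bound that we match.
Section 4 constructs the predictor and proves that it is stable.
Section 5 defines the oracle and derives the learner and the lower bounds.
The appendix contains two proofs deferred from Section 5.

## 2 Basics - definitions, notation and known results

We write $\log$ for the base 2 logarithm and $\mathrm{dist}$ for Hamming distance. Prefixes of a string $y$ are written $y_{<i}$ and $y_{\le i}$.

### 2.1 Circuits and programs

**Oracle depth:** An $O$-circuit has Boolean gates and gates for the oracle $O$. Its size is its number of nodes and wires, so a circuit of size $s$ has a description of $O(s\log s)$ bits. Its oracle depth is the largest number of $O$-gates on a path. We write $C_n^O[s,r]$ for the functions of $n$ variables with $O$-circuits of size at most $s$ and oracle depth at most $r$. The depth of the ordinary gates is not restricted.

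**Programs:** Fix an efficient universal oracle machine that works in rounds. In a round it submits a *batch* of queries and receives all their answers. A repeated query receives its earlier answer and is not counted as a query.

Let $N\ge64$, $2\le\kappa\le N$ and $1\le r\le N$. A *$(\kappa,r,N)$-program* is a string of $\kappa$ bits, run on this machine for fewer than $N$ steps and at most $r$ rounds. It makes fewer than $N$ queries, each of length less than $N$. Its output is padded with zeros to $N$ bits. Unused bits at the end of a program are ignored.

### 2.2 Pseudorandomness

**Tables:** A table is a sequence $W=(W_\ell)$ of functions $W_\ell:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$. A pair $(k,x)$ of $\ell$-bit strings is a *cell* of length $\ell$, with *row* $k$ and *column* $x$. A batch *meets* a row or column if it queries a cell in it.

**Weak PRF:** $W_\ell$ is *$T$-secure relative to $O$* if no $O$-circuit of size $T$ distinguishes examples $(x_j,W_\ell(k,x_j))$ from examples $(x_j,F(x_j))$ with advantage more than $1/T$. Here $k$ and the $x_j$ are independent and uniform, and $F$ is a random function. The table is a weak PRF if this holds for some superpolynomial $T(\ell)$ and all large $\ell$.

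**PRF:** A PRF is a distribution over polynomial-size circuits that no polynomial-size adversary distinguishes from a random function, with non-negligible advantage, by queries of its choice. As in [1, 2], we do not require the distribution to be samplable. This only strengthens our lower bound.

**Synthesizer [5]:** For constant $d$, a $d$-dimensional synthesizer is a polynomial-time function of $d$ arguments in $\{0,1\}^n$ with the following property. For every polynomial $B(n)$, its values on the product of $d$ secret random lists, each of $B(n)$ strings, are pseudorandom.

**Relativizing constructions:** A construction relativizes if it is secure relative to every oracle that computes the underlying primitive and leaves it secure. Fully black-box constructions relativize [14].

### 2.3 Learning

An algorithm *agnostically learns* a class $\mathcal C$ to error $\varepsilon$ if, given membership queries to any $f:\{0,1\}^n\to\{0,1\}$, it outputs with probability at least $1-2^{-n}$ a circuit $\hat f$ such that

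$$\Pr_x[\hat f(x)\ne f(x)]\le\min_{D\in\mathcal C}\Pr_x[D(x)\ne f(x)]+\varepsilon .$$

Here $x$ is uniform. Relative to an oracle, both the learner and $\hat f$ may use the oracle. A learner is *uniform* if it is a single algorithm without advice.

**Theorem 1 - Exponential weights ([15], Theorem 2.2):** Let $R$ be a finite nonempty set of strings of length at least $m$, let $y\in\{0,1\}^m$, and let $g>0$. At step $i$, give each $u\in R$ the weight $\exp(-\mathrm{dist}(u_{<i},y_{<i})/g)$. Let $p_i$ be the fraction of the weight on strings with $u_i=1$. Then

$$\sum_{i=1}^m|p_i-y_i|\le\min_{u\in R}\mathrm{dist}(u_{\le m},y)+g\ln|R|+\frac m{8g}.$$

## 3 Weak PRF implies PRF: unbounded number of rounds

This section contains known material. We use it only to show that our bounds are tight.

**Theorem 2 (Naor and Reingold [5], with Levin's hashing [16]):** From any weak PRF there are fully black-box constructions of the following objects, each using $r$ rounds of calls.

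- For constant $r$, a synthesizer of dimension $2^r$.
- For constant $r$ and any $0<\gamma<1$, a pseudorandom generator from $n$ bits to $n^{2^r-\gamma}$ bits.
- For any efficiently computable $r(n)\to\infty$, a PRF.

We recall the construction. Read one block of $\ell^2$ bits as keys $k_1,\dots,k_\ell$, and another as inputs $x_1,\dots,x_\ell$. Map the two blocks to the block $(W_\ell(k_i,x_j))_{i,j}$. This takes one round, and it is a two-dimensional synthesizer by a hybrid argument over the keys.

A complete binary tree of these maps, of depth $r$, is a synthesizer of dimension $2^r$. For the generator, take $\ell$ to be a small power of $n$, divide the seed into one list of blocks per leaf, and output the whole product table. For the PRF, assume $r\le\log n$ and store $n$ random blocks at each leaf. This gives a PRF on a domain of size $n^{2^r}$. That size is superpolynomial, so universal hashing extends the domain to $\{0,1\}^n$.

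## 4 A stable universal predictor

In this section $W$ is an arbitrary table and $H$ is an arbitrary fixed oracle. Programs may query both.

### 4.1 Set up

Fix $\kappa,r,N$ and put

$$h_i=\kappa^{2^{i-1}},\qquad b(i,\ell)=4h_i/\ell .$$

A *run for $W$* is a $(\kappa,r,N)$-program together with an execution in which some answers from $W$ may be flipped. Answers from $H$ are never flipped. If the program stops early, its remaining batches are empty.

**Definition: Bounded runs:** A run, or an initial sequence of its rounds, is *bounded* if:

1. It flips only cells of length at least $64\log N$.
2. For all $i$ and $\ell$, the cells of length $\ell$ flipped in round $i$ lie in at most $b(i,\ell)$ rows.
3. Each of these rows contains at most $b(i,\ell)$ cells flipped in round $i$.

Let $\mathcal Q_i(W)$ be the family of batches that can be submitted in round $i$ after $i-1$ bounded rounds.

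**Lemma 3 - There are few bounded runs:** There are at most $2^{h_i}$ bounded partial runs with $i-1$ completed rounds. Hence $|\mathcal Q_i(W)|\le2^{h_i}$, and the bounded runs have at most $2^{\kappa^{2^r}}$ different outputs.

**Proof:** For $i=1$ there are $2^\kappa$ programs. In round $i$ the number of flips is at most

$$\sum_{\ell\ge64\log N}\frac{16h_i^2}{\ell^2}\le\frac{h_i^2}{2\log N}.$$

The batch is determined by the partial run and has fewer than $N$ queries. So the flips can be chosen in at most $N^{h_i^2/(2\log N)}=2^{h_i^2/2}$ ways. Since $h_i\ge2$, we have $h_i+h_i^2/2\le h_i^2=h_{i+1}$. ∎

**Lemma 4 - Batches meet few random strings:** Let $\ell\ge64\log N$, and choose $t\le2^{\ell/4}$ independent uniform rows of length $\ell$. With probability at least $1-r2^{-\ell/4}$, for all $i\le r$, every batch in $\mathcal Q_i(W)$ meets at most $b(i,\ell)$ of them. The same holds for columns.

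**Proof:** Fix $i$ and let $a=\lfloor b(i,\ell)\rfloor+1$. Then $a\ge1$ and $h_i<a\ell/4$. A fixed batch meets at least $a$ of the chosen strings with probability at most $(tN2^{-\ell})^a\le2^{-a\ell/2}$. By Lemma 3, some batch in $\mathcal Q_i(W)$ does so with probability at most $2^{h_i-a\ell/2}\le2^{-\ell/4}$. Now sum over $i$. ∎

### 4.2 The predictor

**Erased rows:** For each $\ell$ with $64\log N\le\ell\le N$, let $M_\ell=\lfloor2^{\ell/4}\rfloor$. Independently for each such $\ell$, choose a uniform number in $\{0,\dots,M_\ell-1\}$, and then choose that many independent uniform rows of length $\ell$. Let $L$ be the set of all chosen rows.

For any set $L$ of rows, let $R(W,L)\subseteq\{0,1\}^N$ be the set of outputs of bounded runs for $W$ whose flips all lie in rows of $L$. It grows with $L$, and it contains the true output of every $(\kappa,r,N)$-program.

**Requests:** A *request* is a tuple $q=(1^N,\kappa,r,g,y,\sigma)$, where $g\in\{1,\dots,N\}$, the string $y$ has length less than $N$, and $\sigma\in\{0,1\}^N$. Give each $u\in\{0,1\}^N$ the weight

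$$w(u)=\exp(-\mathrm{dist}(u_{\le|y|},y)/g),$$

and extend $w$ additively to sets. Define

$$p_W(q)=\mathbb E_L\left[\frac{w(\{u\in R(W,L):u_{|y|+1}=1\})}{w(R(W,L))}\right].$$

The value does not depend on $\sigma$, which will serve as a source of randomness. If a string $q$ is not a request, put $p_W(q)=0$.

**Lemma 5 - Mistake bound:** Let $u$ be the true output of a $(\kappa,r,N)$-program, and let $y\in\{0,1\}^m$ with $m\le N$. Then

$$\sum_{i=1}^m\big|p_W(1^N,\kappa,r,g,y_{<i},\sigma)-y_i\big|\le\mathrm{dist}(u_{\le m},y)+g\kappa^{2^r}\ln2+\frac m{8g}.$$

**Proof:** For each $L$, apply Theorem 1 to $R(W,L)$ and bound its size by Lemma 3. Then average over $L$, whose distribution does not depend on $i$. ∎

### 4.3 Random columns imply stability

Fix a large $\ell$ and let $T=\lfloor2^{\ell/200}\rfloor$. Let $X$ be a list of $T$ columns of length $\ell$.

Call $X$ *generic for $W$* if, for all parameters $\kappa,r,N$ with $N\le T$ and all $i\le r$, every batch in $\mathcal Q_i(W)$ meets at most $b(i,\ell)$ columns of $X$. By Lemma 4, for every $W$, a uniformly random list satisfies

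$$\Pr_X[X\text{ is not generic for }W]\le T^42^{-\ell/4}.\tag{1}$$

This is where random examples differ from chosen queries. A short program can meet many consecutive columns, so a list of consecutive columns is not generic.

Let $Y$ assign a bit to each distinct column of $X$. For a row $k$ of length $\ell$, write $W^{k,X,Y}$ for the table obtained from $W$ by writing $Y(x)$ in the cell $(k,x)$ for each $x\in X$.

**Theorem 6 - Stability:** Let $X$ be generic for $W$. For every $Y$ and every $q$ with $|q|\le T$,

$$\mathbb E_k\big|p_{W^{k,X,Y}}(q)-p_W(q)\big|\le7T2^{-\ell/4}.$$

Note that $q$ may depend on $W$, $X$ and $Y$ in any way.

**Proof:** We may assume that $q$ is a request. Then $N\le T$, so $\ell\ge64\log N$. We may also assume $\ell\le N$, since otherwise no program reads $W_\ell$. Choose $L$ and $k$ independently, and put

$$R=R(W,L),\qquad R'=R(W^{k,X,Y},L),\qquad R^+=R(W,L\cup\{k\}).$$

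Call $(L,k)$ *good* if $k\notin L$ and, for all $i\le r$, every batch in $\mathcal Q_i(W)$ meets at most $b(i,\ell)$ rows of length $\ell$ in $L\cup\{k\}$. By Lemma 4, the pair fails to be good with probability at most $r2^{-\ell/4}+2^{-3\ell/4}\le2N2^{-\ell/4}$.

We claim that $R'\subseteq R^+$ for a good pair. Take a bounded run for $W^{k,X,Y}$ with flips in rows of $L$. The same queries and answers form a run for $W$. It has the original flips, together with some new flips in $\{k\}\times X$.

We show by induction that this run for $W$ is bounded. Suppose that its first $i-1$ rounds are bounded. Then its $i$-th batch lies in $\mathcal Q_i(W)$. Condition 1 holds since $\ell\ge64\log N$. Condition 2 holds at length $\ell$ because the pair is good. Condition 3 holds in row $k$ because $X$ is generic and that row had no original flips. All other rows have the same flips as before. This proves the claim.

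We also have $R\subseteq R^+$. Normalize $w$ to a probability distribution on $R$, and to another on $R'$. For a good pair, both give mass at least $w(u)/w(R^+)$ to each $u\in R\cap R'$. Their statistical distance is therefore at most

$$1-\frac{w(R\cap R')}{w(R^+)}\le\ln\frac{w(R^+)}{w(R)}+\frac{w(R\setminus R')}{w(R)}.\tag{2}$$

Both terms on the right are nonnegative for every pair, so it suffices to bound their unconditional expectations.

For the first term, fix the erased rows of other lengths and draw independent rows $v_1,\dots,v_{M_\ell}$ of length $\ell$. Let $L_j$ consist of the fixed rows and $v_1,\dots,v_j$. The pair $(L,L\cup\{k\})$ is distributed as $(L_j,L_{j+1})$ for a uniform $j\in\{0,\dots,M_\ell-1\}$. The numbers $\ln w(R(W,L_j))$ lie in $[-N,N]$. Their increments telescope, so the first term has expectation at most $2N/M_\ell\le4N2^{-\ell/4}$.

For the second term, fix $L$, and for each $u\in R$ fix a run witnessing this. If that run does not meet row $k$, it also witnesses $u\in R'$. So $\Pr_k[u\notin R']\le N2^{-\ell}$, and the second term has expectation at most $N2^{-\ell}$.

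The three contributions sum to at most $7N2^{-\ell/4}$. ∎

## 5 Bounded depth implies learnability: uniform case

In this section we turn the predictor into an oracle. We show that the oracle leaves $W$ secure, and that it predicts every shallow computation, including those that use the oracle itself. The learner and the lower bounds follow.

### 5.1 Definitions

Make the following independent random choices.

- A uniformly random table $W$.
- For each string $q$, a uniform number $\theta_q\in[0,1]$.
- For each string $q$, uniform *tokens* $\tau_1(q),\dots,\tau_{|q|}(q)$ of length $|q|^2$. We also put $\tau_0(q)=0^{|q|^2}$.

For $j<|q|$, let $H(q,j,\tau,i)$ be the $i$-th bit of $\tau_{j+1}(q)$ if $\tau=\tau_j(q)$. In all other cases $H$ returns 0. Define $p_W$ as in Section 4 with this $H$.

Let $A(q)=1$ if $\theta_q<p_W(q)$, and $A(q)=0$ otherwise. Let $Z(q,\tau)=A(q)$ if $\tau=\tau_{|q|}(q)$, and $Z(q,\tau)=0$ otherwise. The oracle is

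$$O=(W,H,Z).$$

A polynomial-time algorithm can compute $A(q)$ by following the chain of tokens. A shallow algorithm has too few rounds to do this.

### 5.2 Stability implies a weak PRF

**Theorem 7 - Security against advice:** With probability 1, for all sufficiently large $\ell$, the function $W_\ell$ is $\lfloor2^{\ell/200}\rfloor$-secure relative to $O$.

The proof is in Section 6.1. Theorem 6 lets us plant the challenge in a random row without the adversary noticing. An entropy argument then handles advice that depends on the whole oracle.

### 5.3 Bounded depth implies predictability

For a sufficiently large absolute integer constant $c$, write

$$\kappa'=3\kappa+2^{c\lceil\sqrt{\log N}\rceil},\qquad N'=N^c .$$

**Lemma 8 - Shallow programs do not need $Z$:** With probability at least $9/10$, the following holds for all $\kappa,r,N$ with $r\le\log\log N$. The output of every $(\kappa,r,N)$-program with oracle $O$ is a prefix of the output of some $(\kappa',r,N')$-program with oracles $W$ and $H$.

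The proof is in Section 6.2.

**Theorem 9 - Universal predictor:** There is a choice of $O$ satisfying the conclusion of Theorem 7, and a uniform randomized algorithm $P^O$ running in time $\mathrm{poly}(N)$, with the following property. Let $u$ be the output of any $(\kappa,r,N)$-program with oracle $O$. Let $y\in\{0,1\}^m$ with $m\le N$, and put $K=(\kappa')^{2^r}$. Then

$$\sum_{i=1}^m\Pr\big[P^O(\kappa,r,N,m,y_{<i})\ne y_i\big]\le\mathrm{dist}(u_{\le m},y)+3\sqrt{mK}.$$

**Proof:** Fix $W$ and $H$, and fix all fields of a request except $\sigma$. By Hoeffding's inequality, the average of $A(q)$ over $\sigma$ differs from $p_W(q)$ by more than $1/N$ with probability at most $2\exp(-2^{N+1}/N^2)$. For each $N$ there are at most $N^32^N$ choices of the other fields. Summing over $N\ge64$, all these averages are accurate with probability at least $9/10$. Fix an oracle for which this event and the conclusions of Theorem 7 and Lemma 8 all hold.

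If $K>m$ the bound is trivial, and $P$ outputs 0. Otherwise $2^{2^r}\le K\le N$, so Lemma 8 applies. The algorithm sets $g=\lceil\sqrt{m/K}\rceil$, chooses a uniform $\sigma$, and outputs $A(1^{N'},\kappa',r,g,y_{<i},\sigma)$. By Lemma 5, its expected number of mistakes exceeds $\mathrm{dist}(u_{\le m},y)$ by at most

$$gK\ln2+\frac m{8g}+\frac m{N'}\le3\sqrt{mK}.\qquad∎$$

From now on $O$ denotes this oracle.

### 5.4 Proof of uniform learners

**Theorem 10 - Bounded depth implies uniform learners:** There is a uniform algorithm with oracle $O$ that, given $s\ge n\ge2$, $r\ge1$ and $0<\varepsilon<1$, agnostically learns $C_n^O[s,r]$ to error $\varepsilon$. Its membership queries are non-adaptive, and its running time is

$$(s/\varepsilon)^{O(2^r)}\cdot2^{O(4^r)}.$$

**Proof:** For a large absolute constant $C$, let

$$t=\big\lceil C\,2^r\,(2^r+\log(s/\varepsilon))\big\rceil,\qquad m=2^t.\tag{3}$$

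If $t\ge n$, query all of $f$ and output its truth table. Otherwise we use the Nisan–Wigderson design [17]. Take a prime $\pi$ with $n\le\pi\le2n$. Let $\phi_1,\dots,\phi_m$ be the polynomials over $\mathbb F_\pi$ of degree less than $t$ with coefficients in $\{0,1\}$. Put $S_i=\{(a,\phi_i(a)):0\le a<n\}$. These sets have size $n$, and any two share fewer than $t$ points.

For a uniform $\zeta\in\{0,1\}^{\mathbb F_\pi\times\mathbb F_\pi}$, let $x_i\in\{0,1\}^n$ be its restriction to $S_i$, and let $y_i=f(x_i)$. Let $D\in C_n^O[s,r]$ be closest to $f$, with error $\mathrm{opt}$. The string $u=(D(x_1),\dots,D(x_m))$ satisfies $\mathbb E\,\mathrm{dist}(u,y)=m\cdot\mathrm{opt}$.

A program containing $D$ and $\zeta$ can perform the $m$ evaluations in parallel. So it prints $u$ in $r$ rounds, with $\kappa=O(s^2+t)$ and $N=m^{O(1)}$. For these parameters,

$$\log K=O\big(2^r(\log s+\sqrt t)\big)=O(t/\sqrt C).$$

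Since also $\log(1/\varepsilon)\le t/C$, a large enough $C$ gives

$$3\sqrt{K/m}\le\varepsilon/4.\tag{4}$$

The learner chooses a uniform $i\le m$, the bits of $\zeta$ outside $S_i$, and the coins of $P$. For $j<i$, the string $x_j$ now depends on fewer than $t$ bits of $x_i$. The learner queries $f$ on all possible values of all these $x_j$, which takes at most $m^2$ queries. Its hypothesis, on input $x$, sets $x_i=x$, looks up $y_{<i}$, and returns the prediction of $P$.

By Theorem 9 and (4), the expected error of this hypothesis is at most $\mathrm{opt}+\varepsilon/4$. By Markov's inequality, its error is at most $\mathrm{opt}+\varepsilon/2$ with probability at least $\varepsilon/6$. Generate $O(n/\varepsilon)$ independent hypotheses. Estimate their errors to within $\varepsilon/4$ on $\mathrm{poly}(n/\varepsilon)$ random points, and output the best. This succeeds with probability at least $1-2^{-n}$, and the total time is $\mathrm{poly}(m)$. ∎

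The membership queries cannot be removed, even with advice. The functions $W_\ell(k,\cdot)$ lie in $C_\ell^O[O(\ell),1]$. A learner using uniform random examples would give a distinguisher, by testing its hypothesis on a fresh example. By Theorem 7, such a learner needs size $2^{\Omega(\ell)}$.

### 5.5 Predictability implies optimality of the tree

**Theorem 11 - Round lower bounds:** The following hold relative to $O$.

1. For constant $r$, a polynomial-time pseudorandom generator with $n$-bit seed and $r$ rounds of oracle queries has output length $O(n^{2^r})$.
2. For constant $r$, a synthesizer computed with $r$ rounds of oracle queries has dimension at most $2^r$.
3. There is no PRF with polynomial size, constant oracle depth and superpolynomial domain.
4. For $0<\gamma<1$, a polynomial-size PRF on $n$-bit inputs that is secure against time $2^{n^\gamma}$ has oracle depth at least $(\gamma/2)\log n-O(1)$.

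Consequently, these bounds hold for every relativizing construction from a weak PRF, even an exponentially secure one.

**Proof:** Consider the test that runs $P$ along a string $y\in\{0,1\}^m$ and accepts if it makes at most $m/4$ mistakes. For uniform $y$, the number of mistakes is binomial with mean $m/2$, so the test accepts with probability at most $e^{-m/8}$. If $y$ is a prefix of the output of a $(\kappa,r,N)$-program, then Theorem 9 and Markov's inequality show that the test rejects with probability at most $12\sqrt{K/m}$.

For part 1, every output of the generator is printed by a program with $\kappa=O(n)$ and $N=\mathrm{poly}(n)$. Then $\kappa'=O(n)$ and $K=O(n^{2^r})$. The advantage of the test tends to 1 along any sequence of lengths on which $m/n^{2^r}\to\infty$.

For part 2, suppose that the dimension is $d\ge2^r+1$, and use lists of length $B=n^{2^r+1}$. The product table is an $r$-round generator with seed length $dBn$ and at least $B^d$ output bits. We have $B^d/(dBn)^{2^r}\ge n/d^{2^r}\to\infty$, so the test from part 1 breaks it.

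For parts 3 and 4, take $t$ and $m$ as in (3) with $\varepsilon=1/10$, and suppose that the domain has at least $m$ points. The first $m$ values of any circuit of size $s$ and oracle depth $r$ are printed by a program with the parameters used in Theorem 10. By (4), the test accepts these values with probability at least $9/10$. It therefore distinguishes every such function from a random one, with advantage at least $1/2$, in time $\mathrm{poly}(m)$.

For constant $r$ and polynomial $s$, the number $m$ is polynomial, which proves part 3. If $2^r\le\beta n^{\gamma/2}$ for a small enough constant $\beta$, then $t\le n$ and the running time is below $2^{n^\gamma}$ for large $n$. This proves part 4.

The last statement follows because $W$ is an exponentially secure weak PRF relative to $O$, and each call to $W$ is one call to $O$. ∎

Together with Theorem 2, this determines the round complexity of relativizing constructions from weak PRFs. A PRF needs $\omega(1)$ rounds, and these suffice. A $d$-dimensional synthesizer takes exactly $\lceil\log d\rceil$ rounds. The supremum of the stretch exponents achievable in $r$ rounds is exactly $2^r$.

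## 6 Appendix

### 6.1 Proof of security against advice

Fix a large $\ell$, all tokens, and the tables $W_{\ell'}$ for $\ell'\ne\ell$. In this proof $W$ ranges over the finitely many tables that remain. Put

$$T=\lfloor2^{\ell/200}\rfloor,\quad\eta=2^{-\ell/8},\quad S=2^{\ell/20},\quad J=\lceil2^{\ell/10}\rceil,\quad\alpha=8\cdot2^{-\ell/40}.$$

A *tester* is a computationally unbounded algorithm that makes at most $T$ queries. A query is either a cell of $W_\ell$ or a string $q$ with $|q|\le T$. A string $q$ is answered by a fresh random bit with mean $p_W(q)$. For a fixed tester, let $a(W,e)$ be its acceptance probability on input $e$.

A *move* is a random triple $(k,X,Y)$. Here $k$ is a uniform row, $X$ is a list of $T$ independent uniform columns, and $Y$ is a uniform labeling of the distinct columns of $X$. Write $W(k,X)$ for the labeling of $X$ given by row $k$. Define

$$\mathrm{real}(W)=\mathbb E\,a\big(W,(X,W(k,X))\big),\qquad\mathrm{ideal}(W)=\mathbb E\,a\big(W,(X,Y)\big).$$

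**Step 1: A move is rarely noticed.** For every $W$, and every input $e$ that may depend on $W,X,Y$ but not on $k$, we claim that

$$\mathbb E_{k,X,Y}\big|a(W^{k,X,Y},e)-a(W,e)\big|\le\eta.\tag{5}$$

Fix a generic $X$ and any $Y$. Couple the two executions by using the same uniform threshold for the $j$-th random answer in both. The execution with $W$ is independent of $k$. Each of its cell queries lies in row $k$ with probability $2^{-\ell}$. By Theorem 6, each of its other queries would get a different answer under $W^{k,X,Y}$ with probability at most $7T2^{-\ell/4}$.

The executions agree until one of these events occurs. Using (1), the left side of (5) is at most $(7T^2+T^4)2^{-\ell/4}\le\eta$.

Averaging (5) over inputs that are independent of the move gives, for every $W$,

$$\big|\mathbb E\,\mathrm{ideal}(W^{k,X,Y})-\mathrm{ideal}(W)\big|\le\eta,\qquad\big|\mathbb E\,\mathrm{real}(W^{k,X,Y})-\mathrm{real}(W)\big|\le2\eta.\tag{6}$$

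The second bound also uses the fact that the move changes the row supplying the examples with probability at most $2^{-\ell}$.

**Step 2: A tester succeeds on very few tables.** We claim that the set of tables with $\mathrm{real}(W)-\mathrm{ideal}(W)\ge\alpha$ has density less than $e^{-S}$.

Suppose not. Let $\mu_0$ be uniform on this set, and let $\mu_j$ be the distribution after $j$ independent moves. Write $\mathrm{real}(\mu_j)$ and $\mathrm{ideal}(\mu_j)$ for the corresponding averages. Let $\Delta_j$ be the KL divergence of $\mu_j$ from the uniform distribution, in natural units. We have $\Delta_0\le S$ and $\Delta_J\ge0$, so some $j<J$ satisfies $\Delta_j-\Delta_{j+1}\le S/J$.

Draw $W\sim\mu_j$ and an independent move. Put $W'=W^{k,X,Y}$ and $Y'=W(k,X)$. Let $\nu$ be the joint distribution of a uniform table and an independent move. The map

$$(W,k,X,Y)\mapsto(W',k,X,Y')$$

is an involution that preserves $\nu$. Hence the distribution of $(W',k,X,Y')$ has divergence exactly $\Delta_j$ from $\nu$.

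Its first coordinate has distribution $\mu_{j+1}$. By the chain rule, its divergence from the product of $\mu_{j+1}$ and an independent move is $\Delta_j-\Delta_{j+1}$. By Pinsker's inequality, it is within statistical distance $\sqrt{S/J}$ of that product.

Now $W=(W')^{k,X,Y'}$, and so

$$\mathrm{real}(\mu_j)=\mathbb E\,a\big((W')^{k,X,Y'},(X,Y')\big).$$

Replace the quadruple by the product distribution and apply (5). This gives

$$\mathrm{real}(\mu_j)\le\mathrm{ideal}(\mu_{j+1})+\eta+\sqrt{S/J}.$$

Applying (6) along the sequence of moves, we obtain

$$\alpha\le\mathrm{real}(\mu_0)-\mathrm{ideal}(\mu_0)\le(3j+2)\eta+\sqrt{S/J}\le3J\eta+\sqrt{S/J}\le7\cdot2^{-\ell/40}.$$

This contradicts the choice of $\alpha$.

**Step 3: Fixing the answers.** Let $D$ be an $O$-circuit of size at most $T$, or the negation of one. We give it $T$ examples, and it ignores those that it does not read. Since the tokens and the other tables are fixed, $D$ can be evaluated with at most $T$ queries to $W_\ell$ and $A$.

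Let $\Pi$ be a list of at most $T^4$ strings of length at most $T$, each with a proposed value of $A$. Define a tester $D_\Pi$ as follows. It runs $D$, answers the $A$-queries listed in $\Pi$ from that list, and answers repeated queries from memory. For any other $A$-query it asks for a fresh random answer.

There are $2^{O(T^5)}$ such testers, and $S\ge T^{10}$. By Step 2, with probability at least $1-e^{-S/2}$ over $W$, all of them satisfy $\mathrm{real}(W)-\mathrm{ideal}(W)<\alpha$. Fix such a $W$. The values $A(q)$ are now independent bits with means $p_W(q)$.

Consider the game in which $D$ receives real or ideal examples with equal probability and must say which. It wins with probability $(1+\mathrm{adv}(A))/2$, where $\mathrm{adv}(A)$ is its signed advantage. Play $T^3$ games, with independent challenges and the same random $A$.

Condition on the transcripts of some initial games. They reveal a list $\Pi$ of at most $T^4$ values of $A$, and the other values keep their original distribution. The next game is therefore played exactly as by $D_\Pi$, and is won with probability at most $(1+\alpha)/2$. It follows that

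$$\mathbb E_A\big[(1+\mathrm{adv}(A))^{T^3}\big]\le(1+\alpha)^{T^3}.$$

Since $\alpha\le8/T^5$, Markov's inequality gives $\Pr_A[\mathrm{adv}(A)>1/T]\le e^{-T^2/3}$ for large $\ell$.

There are $2^{O(T\log T)}$ choices of $D$. So $W_\ell$ fails to be $T$-secure with probability at most $e^{-S/2}+2^{O(T\log T)}e^{-T^2/3}$. This bound does not depend on what we fixed, and it is summable over $\ell$. Theorem 7 follows from the Borel–Cantelli lemma. ∎

### 6.2 Proof that shallow programs do not need $Z$

Fix $\kappa,r,N$ with $r\le\log\log N$. Call a string $q$ *long* if $|q|\ge2\sqrt{\log N}$, and *short* otherwise. A long string has $|q|\ge r$, and its tokens have at least $4\log N$ bits.

For short $q$, the programs in the definition of $p_W(q)$ make only queries shorter than $q$. So $A(q)$ does not depend on the tokens of long strings. Fix $W$, all the $\theta_q$, and the tokens of short strings. The final tokens and the values $A(q)$ of all short strings now form a fixed list of $2^{O(\sqrt{\log N})}$ bits.

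Number the queries of an execution in order. For a program $z$ and a set $I\subseteq\{1,\dots,N\}$, define a simulation $\mathrm{Sim}(z,I)$. It runs $z$ and passes queries to $W$ and $H$ to those oracles. It answers $Z$-queries about short strings from the fixed list. It answers a $Z$-query about a long string with 1 exactly when the number of the query lies in $I$.

Let $I(z)$ be the set of numbers of the $Z$-queries about long strings that are answered 1 in the true execution. Then $\mathrm{Sim}(z,I(z))$ reproduces that execution. Put $v=\lceil\kappa/\log N\rceil+4$. If $|I(z)|<v$, then $z$, $I(z)$ and the fixed list fit in $\kappa'$ bits, and the simulation is a $(\kappa',r,N')$-program. It remains to show that, with high probability, $|I(z)|<v$ for all $z$.

Suppose that $|I(z)|\ge v$, and let $I$ consist of its first $v$ elements. Then $\mathrm{Sim}(z,I)$ agrees with the true execution up to the submission of the batch containing the last of them. So the simulated program submits the correct final tokens of $v$ distinct long strings. We bound the probability of this for fixed $z$ and $I$.

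Say that $\tau_0(q)$ is *known* from the start. A token $\tau_j(q)$ becomes known when it is correctly submitted, or at the end of a round in which $\tau_{j-1}(q)$ is correctly submitted. Call a query to $H$ or $Z$ *lucky* if it correctly submits an unknown token of a long string. Without a lucky query about $q$, the token $\tau_j(q)$ cannot be submitted before round $j+1$. Since $|q|\ge r$, each of the $v$ strings requires its own lucky query.

Condition on the known tokens and on which earlier submissions were correct. This determines the next query. Each unknown token of a long string is uniform over the values not yet excluded, and there are at least $N^4-N$ of these. So the next query is lucky with conditional probability at most $2/N^4$. The probability of at least $v$ lucky queries is therefore at most $(2/N^3)^v$.

A union bound over $z$ and $I$ gives

$$2^\kappa N^v(2/N^3)^v\le2^\kappa N^{-v}\le N^{-4}.$$

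Summing over $\kappa,r\le N$ and $N\ge64$ gives a total failure probability of at most $1/63$. This proves Lemma 8. ∎
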